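# On the exact rate at which Matching Pursuit catches up with best $m$-term approximation in incoherent dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gribonval and Vandergheynst bounded the number of steps that Matching Pursuit needs to come within a factor $\sqrt{1+4m}$ of the best $m$-term error $\sigma_m$, in a dictionary of coherence $\mu<1/(4m-1)$. We remove this factor, double the range of $\mu$ and determine the exact rate. For $\mu<1/(2m-1)$ and every $f$, the squared error after $n$ steps exceeds $\sigma_m^2$ by at most $\rho^{2(n-Km)}\|f\|^2$. Here $\rho$ solves $\mu(\rho^{-1}+\dots+\rho^{-(m-1)})=1$, and $K$ is bounded in terms of $1-(2m-1)\mu$ alone. The coefficient one in front of $\sigma_m^2$, the rate $\rho$ and the range of $\mu$ are all optimal.

**Key-words:** matching pursuit, pure greedy algorithm, coherence, Lebesgue-type inequality, rate of convergence.

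## 1 Introduction

Let $\mathcal H$ be a real or complex Hilbert space of any dimension, and let $\mathcal D=\{g_k\}$ be a *dictionary*, that is, a family of unit vectors called *atoms*. Its *coherence* is $\sup_{k\ne l}|\langle g_k,g_l\rangle|$, and $\mu>0$ will always be an upper bound for it. We write $\sigma_m=\sigma_m(f)$ for the distance from $f\in\mathcal H$ to the set of combinations of $m$ atoms, and we assume that $\mathcal D$ has at least $m$ atoms.

Matching Pursuit (MP) [12], or the Pure Greedy Algorithm, starts from $r_0=f$ and computes
$$r_{n+1}=r_n-c_ng_{k_n},\qquad c_n=\langle r_n,g_{k_n}\rangle,\qquad |c_n|=\sup_k|\langle r_n,g_k\rangle|. \tag{1}$$
As usual, the supremum is assumed to be attained. Ties may be broken arbitrarily.

Building on Tropp's analysis of Orthogonal Matching Pursuit (OMP) [14], Gribonval and Vandergheynst [5] proved two quantitative results about MP. First, if $(2m-1)\mu<1$ and $f$ is a combination of $m$ atoms, then
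$$\|r_n\|^2\le\beta^n\|f\|^2,\qquad \beta:=(1-1/m)(1+\mu). \tag{2}$$
Second, if $(4m-1)\mu<1$ and $0<\sigma_m^2<3\sigma_1^2/m$, then
$$\|r_N\|\le\sqrt{1+4m}\;\sigma_m\quad\text{for some}\quad N\le 2+\frac{4m}{3}\ln\frac{3\sigma_1^2}{m\sigma_m^2}. \tag{3}$$

For OMP, the factor of order $\sqrt m$ was later replaced by a constant. Following Donoho, Elad and Temlyakov [4], Livshitz [9] obtained the error $3\sigma_m$ after $2m$ steps when $m\mu\le1/20$. Similar bounds hold under restricted isometry [16, 2]. These proofs use the orthogonality of the residual to all the atoms already selected, which MP lacks.

For MP itself, [4] gives a bound of the form $\|r_m\|^2\le2\|f\|(\sigma_m+Cm\mu\|f\|)$. Polynomial rates are known for general dictionaries [3, 6], under restricted eigenvalue conditions [11], and when $\sup_k\sum_{l\neq k}|\langle g_k,g_l\rangle|<1/3$ [8]. The general linear rates of the optimization literature [13, 10] come from a one-step contraction, as (2) does. We know of no improvement of the rate in (2), or of the factor in (3), under a coherence assumption alone.

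Our first result is that no penalization factor is needed. For a finite set $I$ of linearly independent atoms, let $\mathbf D_I$ be the synthesis operator and $P_I$ the orthogonal projector onto its range. Let $\lambda(I)$ be the smallest eigenvalue of $\mathbf D_I^*\mathbf D_I$. With $\dagger$ denoting the pseudo-inverse, put
$$\eta(I):=\sup_{k\notin I}\|\mathbf D_I^\dagger g_k\|_1 .$$
The inequality $\eta(I)<1$ is Tropp's Exact Recovery Condition, called the Stability Condition in [5].

**Theorem 1** *Let $\operatorname{card}(I)=m$ and $\eta(I)<1$. There is an $n_0$, depending only on $m/\lambda(I)$ and $\eta(I)$, such that for every $f\in\mathcal H$ and $n\ge n_0$,*
$$\|r_n\|^2\le\|f-P_If\|^2+(1-\lambda(I)/m)^{n-n_0}\|P_If\|^2 .$$
*If $\eta(I)\le1/2$, one can take $n_0=0$. In particular, if $(3m-1)\mu\le1$, then for every $f$ and $n\geq0$,*
$$\|r_n\|^2\le\sigma_m^2+\beta^n\,(\|f\|^2-\sigma_m^2). \tag{4}$$

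The rate $\beta$ hardly benefits from incoherence: for $m\ge2$ we have $\beta^m\ge1/4$, however small $\mu$ is. To describe the true rate, let $m\ge2$ and $(2m-1)\mu<1$, and let $\rho=\rho(m,\mu)\in(0,1)$ be the solution of
$$\mu\,(\rho^{-1}+\rho^{-2}+\dots+\rho^{-(m-1)})=1. \tag{5}$$
It satisfies
$$((m-1)\mu)^2\le\rho^m\le(m-1)\mu<1/2. \tag{6}$$
Our main result is the following.

**Theorem 2** *Let $m\ge2$ and $\gamma:=1-(2m-1)\mu>0$. For every $f\in\mathcal H$ and $n\ge Km$,*
$$\|r_n\|^2\le\sigma_m^2+\rho^{2(n-Km)}\,(\|f\|^2-\sigma_m^2), \tag{7}$$
*where one can take*

1. *$K=1+22m\mu$ if $m\mu\le1/20$;*
2. *$K=12$ if $(4m-1)\mu\le1$;*
3. *$K=C\gamma^{-15}$ in all cases, with $C$ an absolute constant.*

Thus, for $\sigma_m>0$ and $0<\varepsilon\le1$, we have $\|r_n\|\le\sqrt{1+\varepsilon}\,\sigma_m$ as soon as
$$n\ \ge\ Km+\frac{m}{2\ln\frac1{(m-1)\mu}}\,\ln\frac{\|f\|^2}{\varepsilon\sigma_m^2}.$$

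An orthonormal basis shows that the coefficient of $\sigma_m^2$ in (7) cannot be lowered (Section 4.2). The rate and the range cannot be improved either, and $K$ has to grow like a power of $1/\gamma$.

**Theorem 3** *Let $m\ge2$. In each of the following cases there is a dictionary of coherence at most $\mu$ with the stated property.*

1. *If $(2m-1)\mu<1$, some combination $f\neq0$ of $m$ atoms has $\|r_n\|=\rho^n\|f\|$ for all $n$.*
2. *If $(2m-1)\mu\ge1$, some combination $f\neq0$ of $m$ atoms admits a run of MP with $\|r_n\|^2\ge\frac{m}{m+2n}\|f\|^2$ for all $n$.*
3. *If $0<\gamma\le1/10$, the conclusion of Theorem 2 requires $K\ge\frac1{20\gamma}-\log_4\frac4\gamma$.*

Consequently, for $\gamma>0$ and $0<\varepsilon<1$, the worst-case number of steps needed to reduce $\|r_n\|^2-\sigma_m^2$ to $\varepsilon$ times its initial value is $\ln(1/\varepsilon)/(2\ln(1/\rho))$, up to an additive term of at most $Km+1$.

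Theorems 1–3 will be derived from the more detailed Theorems 4–7. Section 2 studies the steps at which MP selects an atom outside $I$, and proves Theorem 1. Section 3 compares MP with a linear iteration and identifies $\rho$. Section 4 combines these tools to prove Theorem 2. Section 5 completes the proof of Theorem 3.

Several ingredients are borrowed. The estimates on $\lambda(I)$ and $\eta(I)$ come from [14]. The idea that selecting an atom outside $I$ reduces the component of the residual orthogonal to the atoms of $I$ appears, for OMP, in Livshitz [9, Lemma 8 of the arXiv version]. Lemma 2 and the example of Section 5 adapt arguments of DeVore and Temlyakov [3]. Majorizing a relaxation method by a nonnegative linear iteration is classical for the Gauss–Seidel method [15]. Our contribution is to apply such a majorization to the *sorted* correlations of MP, and to show that atoms outside $I$ cost only a bounded delay before the error falls below $\|f-P_If\|$.

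## 2 Matching Pursuit beyond the "correct" atoms

The analysis of [5] ends when MP can no longer be guaranteed to select atoms from $I$. This is the origin of the factor $\sqrt{1+4m}$. In this section we follow the algorithm past that point.

### 2.1 Notation and basic estimates

Let $I$ be a finite set of linearly independent atoms. Put $Q_I:=\mathrm{Id}-P_I$ and $L(I):=\operatorname{card}(I)/\lambda(I)\ge1$. For $h\in\mathcal H$, the definition of $\lambda(I)$ and the Cauchy–Schwarz inequality give
$$\|\mathbf D_I^\dagger h\|_1^2\le L(I)\|P_Ih\|^2,\qquad \|P_Ih\|^2\le\frac1{\lambda(I)}\sum_{k\in I}|\langle h,g_k\rangle|^2\le L(I)\max_{k\in I}|\langle h,g_k\rangle|^2. \tag{8}$$

Step $n$ is the passage from $r_n$ to $r_{n+1}$, and $a_n:=|c_n|$ is its *amplitude*. The step is *correct* if $k_n\in I$, and *wrong* otherwise. We define the *excess error* and the energy of the wrong steps by
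$$E_n:=\|r_n\|^2-\|Q_If\|^2,\qquad S_n:=\sum_{t<n,\ k_t\notin I}a_t^2 .$$
Then $E_0=\|P_If\|^2$ and $E_{n+1}=E_n-a_n^2$. The excess may become negative.

In Weak($\alpha$) MP, where $0<\alpha\le1$, the last condition in (1) is relaxed to $a_n\ge\alpha\sup_k|\langle r_n,g_k\rangle|$.

### 2.2 Convergence without penalization

**Theorem 4** *Let $f\in\mathcal H$ and $L=L(I)$.*

1. *If $\eta(I)\le\alpha/2$, then Weak($\alpha$) MP satisfies $E_{n+1}\le(1-\alpha^2/L)E_n$ for all $n$.*
2. *If $\eta(I)<1$, then MP satisfies $E_n\le(1-1/L)^{n-n_0}E_0$ for all $n\ge n_0:=\lceil64L^6(1-\eta(I))^{-10}\rceil$.*

The proof uses two lemmas. The first one measures the effect of a wrong step.

**Lemma 1** *Consider Weak($\alpha$) MP and let $\kappa\ge\eta(I)/\alpha$. At every wrong step $t$,*
$$|\langle Q_Ir_t,g_{k_t}\rangle-c_t|\le\kappa a_t . \tag{9}$$
*Moreover, for all $n$,*
$$E_n\le\|P_Ir_n\|^2-(1-2\kappa)S_n. \tag{10}$$

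**Proof:** The left side of (9) equals $|\langle r_t,P_Ig_{k_t}\rangle|$. This is at most $\eta(I)\max_{k\in I}|\langle r_t,g_k\rangle|\le\kappa a_t$.

A correct step does not change $Q_Ir_t$. At a wrong step, (9) gives
$$\|Q_Ir_{t+1}\|^2\le\|Q_Ir_t\|^2-2\operatorname{Re}\big(\overline{c_t}\langle Q_Ir_t,g_{k_t}\rangle\big)+a_t^2\le\|Q_Ir_t\|^2-(1-2\kappa)a_t^2 .$$
Sum over $t<n$ and use $\|r_n\|^2=\|P_Ir_n\|^2+\|Q_Ir_n\|^2$. ■

The second lemma holds in any dictionary. It says that MP competes, at a polynomial rate, with every approximant whose coefficients are controlled in $\ell^1$.

**Lemma 2** *Let $h=\sum_kx_kg_k$ be a finite sum with $\sum_k|x_k|\le B$. For the residuals of MP, put $F_n:=\|r_n\|^2-\|r_0-h\|^2$. If $F_n>0$, then $n\le B^2F_0^4/F_n^5$.*

**Proof:** Let $t<n$ and $B_t:=B+\sum_{s<t}a_s$. The vector $h_t:=h-\sum_{s<t}c_sg_{k_s}$ satisfies $r_t-h_t=r_0-h$. Hence
$$0<F_t=2\operatorname{Re}\langle r_t,h_t\rangle-\|h_t\|^2\le2a_tB_t .$$
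It follows that $0<F_{t+1}=F_t-a_t^2\le F_te^{-a_t/(2B_t)}$. Since also $B_{t+1}\le B_te^{a_t/B_t}$, the product $F_t^2B_t$ is nonincreasing. Therefore
$$F_t-F_{t+1}=a_t^2\ge\frac{F_t^2}{4B_t^2}\ge\frac{F_t^6}{4B^2F_0^4}.$$
By convexity, $F_{t+1}^{-5}-F_t^{-5}\ge5F_t^{-6}(F_t-F_{t+1})\ge1/(B^2F_0^4)$. Sum over $t<n$. ■

**Proof:** (of Theorem 4) In the first case, (10) and (8) give $E_n\le\|P_Ir_n\|^2\le La_n^2/\alpha^2$. The claim follows from $E_{n+1}=E_n-a_n^2$.

In the second case we may assume $E_n>0$. Let $s$ be the first wrong step, with $s=\infty$ if there is none. For $t\le s$ we have $E_t=\|P_Ir_t\|^2\le La_t^2$, so $E_t\le(1-1/L)^tE_0$. It therefore suffices to prove $n-s\le n_0$ when $s<n$.

Note that $a_s>0$. Put $d:=1-\eta(I)$ and $h:=P_Ir_s+d\,c_sg_{k_s}$. By (8), the coefficients of $h$ have $\ell^1$ norm at most $B:=2La_s$. By (9) and $Q_Ir_s=Q_If$,
$$G:=\|Q_If\|^2-\|r_s-h\|^2\ge d^2a_s^2 .$$
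Apply Lemma 2 to the pursuit started from $r_s$. We have $B^2\le4L^2d^{-2}G$, $F_0=E_s+G\le2Ld^{-2}G$ and $F_{n-s}=E_n+G>G$. Thus $n-s\le64L^6d^{-10}$. ■

### 2.3 Explicit conditions

Let $\mu_1(p):=\sup_{\operatorname{card}(J)=p}\sup_{k\notin J}\sum_{l\in J}|\langle g_l,g_k\rangle|\le p\mu$ be the Babel function. We use the following estimates of Tropp [14] (see also [5, Section 3.2]). If $\operatorname{card}(J)=p$ and $\mu_1(p-1)<1$, then the eigenvalues of $\mathbf D_J^*\mathbf D_J$ lie within $\mu_1(p-1)$ of $1$, and
$$\eta(J)\le\frac{\mu_1(p)}{1-\mu_1(p-1)} . \tag{11}$$

Suppose that $2\mu_1(m)+\mu_1(m-1)\le1$. Then the first part of Theorem 4 applies, with $\alpha=1$, to every $I$ of size $m$. Letting $\|Q_If\|$ tend to $\sigma_m$, we obtain
$$\|r_{n+1}\|^2-\sigma_m^2\le\Big(1-\frac{1-\mu_1(m-1)}m\Big)\big(\|r_n\|^2-\sigma_m^2\big),\qquad n\ge0. \tag{12}$$
This gives (4) and completes the proof of Theorem 1.

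In [5, Lemma 3], inequality (12) is obtained only until the penalized error is reached. Here it holds for all $n$. Since $\|r_1\|=\sigma_1$, it shows that when $(4m-1)\mu<1$, any $n\ge1$ with
$$n\ge1+\frac{4m}3\ln\frac{\sigma_1^2}{\varepsilon\sigma_m^2}$$
gives $\|r_n\|^2\le(1+\varepsilon)\sigma_m^2$. The bound (3) follows from the case $\varepsilon=4m$.

## 3 The exact rate in incoherent dictionaries

### 3.1 The number $\rho$

In Sections 3 and 4 we consider plain MP, with $m\ge2$, $\gamma>0$ and $\operatorname{card}(I)=m$. Put
$$\lambda:=1-(m-1)\mu>1/2,\qquad \eta:=m\mu/\lambda<1 .$$
Then $\lambda(I)\ge\lambda$ and $\eta(I)\le\eta$. We will also use $m\mu\le\eta$, $m\mu<2/3$ and $1/\lambda\le1+\eta$.

The left side of (5) decreases from $\infty$ to $(m-1)\mu$ on $(0,1]$, so $\rho$ is well defined. The upper bound in (6) follows from $\rho^{m-1}=\mu(1+\rho+\dots+\rho^{m-2})$. The lower bound is the inequality of arithmetic and geometric means applied to (5).

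### 3.2 Exact expansions

**Theorem 5** *If $f$ is a combination of $m$ atoms, then $\|r_n\|\le(1+\eta)^2\rho^{\,n-m+1}\|f\|$ for all $n$. There are a dictionary of coherence $\mu$ and such an $f\ne0$ for which $\|r_n\|=\rho^n\|f\|$ for all $n$.*

We first prove two lemmas, which apply to arbitrary $f\in\mathcal H$. Let $u_n\in\mathbb R^m$ list the numbers $|\langle r_n,g_k\rangle|$, $k\in I$, in nonincreasing order. The eigenvalue bounds give
$$\|P_Ir_n\|^2\le\|u_n\|_2^2/\lambda,\qquad \|u_0\|_2^2\le(1+\eta)E_0. \tag{13}$$

Inequalities between vectors are meant entrywise, and $\mathbf 1=(1,\dots,1)$. Define the order-preserving linear map
$$Tx:=\big(x(2)+\mu x(1),\ \dots,\ x(m)+\mu x(1),\ 0\big),$$
and let $v(i):=\mu\sum_{l=1}^{m-i}\rho^{-l}$. Then $1=v(1)>\dots>v(m)=0$, and $\rho v(i)=v(i+1)+\mu$ for $i<m$. Thus $Tv=\rho v$. Also $\rho v(i)\ge\mu(m-i)$.

**Lemma 3** *For all $j\ge0$, $T^j\mathbf 1\le(1+\eta)\mathbf 1$. If $x$ is nonnegative and nonincreasing, then*
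$$\|T^jx\|_2\le(1+\eta)\rho^{\,j-m+1}\|x\|_2\qquad\text{for } j\ge m .$$

**Proof:** Let $\bar x$ be the mean of the entries of $x$. Put $b_s:=(T^sx)(1)$ and $b:=\sum_{s=0}^{m-1}b_s$. Following each entry as it is shifted, we find
$$b_s=x(s+1)+\mu\sum_{t<s}b_t\quad(0\le s<m),\qquad (T^mx)(i)=\mu\sum_{s=i}^{m-1}b_s .$$
The first identity gives $b\le m\bar x+(m-1)\mu b$, that is, $\mu b\le\eta\bar x$. Hence $b_s\le x(s+1)+\eta\bar x$.

The last $m-i$ entries of $x$ have sum at most $(m-i)\bar x$. So the second identity gives
$$(T^mx)(i)\le\mu(m-i)(1+\eta)\bar x\le(1+\eta)\bar x\,\rho\, v(i).$$
Therefore $T^jx\le(1+\eta)\bar x\rho^{\,j-m+1}v$ for $j\ge m$. Since $v\le\mathbf 1$ and $\sqrt m\,\bar x\le\|x\|_2$, both claims follow for $j\ge m$.

For $j<m$ and $x=\mathbf 1$, every entry of $T^jx$ is at most $1+\mu b\le1+\eta$. ■

**Lemma 4** *Suppose that $w$ of the steps $s,\dots,n-1$ are wrong, and that their amplitudes have sum $W$. Then*
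$$u_n\le T^{\,n-s-w}u_s+(1+\eta)\mu W\,\mathbf 1 .$$

**Proof:** At a correct step $t$, we have $a_t=u_t(1)$. The correlation with the selected atom becomes zero, and each other correlation changes by at most $\mu u_t(1)$. So, in a suitable order, the moduli of the new correlations are bounded by the entries of $Tu_t$. This vector is nonincreasing, and sorting preserves entrywise inequalities. Hence $u_{t+1}\le Tu_t$.

At a wrong step, $u_{t+1}\le u_t+\mu a_t\mathbf 1$. Iterate these two inequalities and use $T^j\mathbf 1\le(1+\eta)\mathbf 1$. ■

**Proof:** (of Theorem 5) Choose $I$ with $Q_If=0$. By (9) and induction, every step is correct as long as the residual is nonzero. For $n\ge m$, the upper bound follows from Lemma 4, Lemma 3 and (13). For $n<m$ it is trivial.

For the example, take $m$ unit vectors $g_1,\dots,g_m$ with $\langle g_i,g_j\rangle=-\mu$ for $i\ne j$. They exist and are independent, since their Gram matrix has eigenvalues $1+\mu$ and $\lambda$. Let $f$ be the vector in their span with $\langle f,g_i\rangle=v(i)$.

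MP must select $g_1$. Then $\langle r_1,g_1\rangle=0=\rho v(m)$, and $\langle r_1,g_{i+1}\rangle=v(i+1)+\mu=\rho v(i)$ for $i<m$. So $r_1=\rho Uf$, where $U$ is the isometry that sends $g_i$ to $g_{i+1}$, with indices modulo $m$. By induction, $r_n=\rho^nU^nf$. ■

This also proves the first part of Theorem 3.

To compare the rate with (2), let $m\to\infty$ with $m\mu\to\delta\in(0,1/2]$. Then $\beta^m\to e^{-(1-\delta)}$, whereas $\rho^{2m}\to e^{-2x}$, where $x>0$ solves $\delta(e^x-1)=x$. For $\delta=1/4$, the factor gained in squared error per $m$ steps improves from about $0.47$ to about $0.009$.

## 4 The exact rate for arbitrary functions

### 4.1 Approximation theorem

**Theorem 6** *For every $f\in\mathcal H$, every $I$ of size $m$ and every $N\ge Km$,*
$$E_N\le\rho^{2(N-Km)}E_0 .$$
*One can take $K=1+20\eta$ if $\eta\le1/18$, $K=12$ if $\eta\le1/3$, and $K=4+5\,(201/\gamma^3)^5$ in all cases.*

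### 4.2 Comments on the approximation theorem

Two features of the statement are already forced by an orthonormal basis. Let $f$ have $M$ equal nonzero coefficients. For each fixed $n$, both $\|r_n\|/\|f\|$ and $\sigma_m/\|f\|$ tend to $1$ as $M\to\infty$. So no bound $\|r_n\|^2\le c\,\sigma_m^2+\epsilon_n\|f\|^2$ with $\epsilon_n\to0$ can have $c<1$. For $M=m$ we have $r_{m-1}\ne0$, while $\rho\to0$ as $\mu\to0$. So in this limit the delay $Km$ cannot be less than $m-1$, and ours tends to $m$.

The difficulty in the proof is that a wrong step does not advance the iteration $T$, and also perturbs it. When $\eta$ is small, the negative term in (10) pays for both effects. When $\eta>1/2$, this term has the wrong sign, and we split the run in two. In the first part, the wrong steps are too few to affect the rate. At the end of it, they have revealed an approximant substantially better than $P_If$, and Lemma 2 then drives the excess to zero or below.

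From now on we fix $N\ge Km$ and assume $E_N>0$, since otherwise there is nothing to prove. Then $E_n>0$ for all $n\le N$.

### 4.3 Small coherence

**Proof:** (of Theorem 6 for $\eta\le1/18$) Consider a time $n\le N$ preceded by $w\le2m$ wrong steps, of total amplitude $W$. Put $S:=S_n$ and $z:=T^{n-w}u_0$. If $w=0$, let $y:=z$. Otherwise, let $a$ be the smallest amplitude of these wrong steps, and let $y(i):=\min\{z(i),(1+\eta)a\}$.

Apply Lemma 4 from time $0$. If $w\geq1$, apply it also from a wrong step $t$ of amplitude $a$, where $u_t\le a\mathbf 1$. Together with Lemma 3, the two bounds give
$$u_n\le y+(1+\eta)\mu W\mathbf 1 .$$
The definition of $y$ gives $S\ge(1-2\eta)\,w\,\|y\|_\infty^2$. Also $W\le\sqrt{2mS}$, and $\sqrt2(1+\eta)m\mu\le2\eta$. Hence
$$\|u_n\|_2^2\le\big(\|y\|_2+2\eta\sqrt S\big)^2\le(1+2\eta)\big(\|y\|_2^2+2\eta S\big).$$

Let $A:=(1+2\eta)(1+\eta)$, so that $1/A\ge1-3\eta$. By (10) and (13),
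$$\frac{E_n}A\le\|y\|_2^2-(1-7\eta)S\le\|y\|_2^2-(1-9\eta)\,w\,\|y\|_\infty^2. \tag{14}$$
Since $E_n>0$, this forces $(1-9\eta)w<m$, which excludes $w=2m$. The count of wrong steps therefore never reaches $2m$ up to time $N$, and we may take $n=N$.

Put $l:=\lfloor(1-9\eta)w\rfloor<m$ and $j:=N-w+l$. Since $(T^lz)(i)\ge z(i+l)$ for $i\le m-l$, inequality (14) gives
$$E_N/A\le\sum_{i>l}z(i)^2\le\|T^ju_0\|_2^2 .$$
We have $j>N-18\eta m-1$, and in particular $j\ge m$. Lemma 3 and (13) yield
$$E_N\le A(1+\eta)^3\rho^{2(j-m+1)}E_0\le e^{6\eta}\rho^{2(N-m-18\eta m)}E_0 .$$
Finally, $\rho^m\le\eta\le1/18$ by (6), so $e^{6\eta}\le\rho^{-4\eta m}$. ■

### 4.4 The full range of coherence

Let $\Lambda_n:=I\cup\{k_0,\dots,k_{n-1}\}$. Call step $t$ *new* if $k_t\notin\Lambda_t$. Thus a new step is the first selection of an atom outside $I$. Put
$$Z_n:=\sum_{t<n,\ t\text{ new}}a_t^2,\qquad \theta:=\frac\gamma{50},\qquad \tau:=\max\{n\le N:\ Z_n\le\theta E_n\}.$$
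The time $\tau$ is well defined because $Z_0=0$.

Sets slightly larger than $I$ still satisfy the Stability Condition. Indeed, let $p:=\lfloor(1+3\theta)m\rfloor$. Then $1-(2p-1)\mu\ge\gamma-6\theta m\mu\ge\gamma/2$. So $(p-1)\mu<1/2$ and $p\mu/(1-(p-1)\mu)\le1-\gamma/2$. By Section 2.3,
$$\operatorname{card}(J)\le p\quad\Longrightarrow\quad L(J)\le3m,\quad \mu L(J)\le1,\quad \eta(J)\le1-\gamma/2. \tag{15}$$
Since $p\mu<2/3$, we also have
$$\operatorname{card}(J)\le p+1\quad\Longrightarrow\quad L(J)\le3(p+1)\le5m. \tag{16}$$

The next lemma controls all the wrong steps before $\tau$, including repeated selections of the same atom.

**Lemma 5** *We have $\operatorname{card}(\Lambda_\tau)\le p$. The number $w$ and the total amplitude $W$ of the wrong steps $t<\tau$ satisfy*
$$w\le9\theta m,\qquad W\le3\theta\sqrt{3mE_\tau},$$
*and their energy satisfies $S_\tau\le5\theta E_\tau$.*

**Proof:** The vector $f-r_t$ is spanned by the atoms of $\Lambda_t$, and $\Lambda_t\supseteq I$. Hence $Q_{\Lambda_t}r_t=Q_{\Lambda_t}f$ has norm at most $\|Q_If\|$. If $t\le\tau$ and $\operatorname{card}(\Lambda_t)\le p$, then (8) and (15) give
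$$E_\tau\le E_t\le\|P_{\Lambda_t}r_t\|^2\le3m\,a_t^2. \tag{17}$$
Let $n\le\tau$, and suppose that $\operatorname{card}(\Lambda_t)\le p$ for all $t<n$. By (17), at most $3mZ_\tau/E_\tau\le3\theta m$ of the steps $t<n$ are new, so $\operatorname{card}(\Lambda_n)\le p$. By induction, $\operatorname{card}(\Lambda_\tau)\le p$, and (17) holds for all $t\le\tau$.

Next we bound the length of the trajectory, in the manner of Łojasiewicz's argument for gradient flows (see [7]). Let $L:=L(\Lambda_\tau)$ and $q_t:=\|P_{\Lambda_\tau}r_t\|$. For $t<\tau$ we have $k_t\in\Lambda_\tau$, so $q_t^2-q_{t+1}^2=a_t^2$. Also $q_t\le\sqrt L\,a_t$ by (8). These two facts imply $a_t\le2\sqrt L\,(q_t-q_{t+1})$. Thus, for $s<\tau$,
$$\mu\sum_{t=s}^{\tau-1}a_t\le2\mu\sqrt L\,q_s\le2\mu L\,a_s\le2a_s. \tag{18}$$

Suppose that an atom is selected at steps $t'<t''$ and not in between. It is orthogonal to $r_{t'+1}$, so $a_{t''}\le\mu\sum_{t'<t<t''}a_t$. By (18), if the atom is first selected at step $s$, its later selections before $\tau$ have total amplitude at most $2a_s$.

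The atom of a new step $s$ therefore contributes at most $3a_s$ to $W$, and at most $5a_s^2$ to $S_\tau$. Hence $S_\tau\le5Z_\tau\le5\theta E_\tau$. By Cauchy–Schwarz,
$$W\le3\sqrt{3\theta m\,Z_\tau}\le3\theta\sqrt{3mE_\tau}.$$
Finally, (17) gives $w\le W\sqrt{3m/E_\tau}\le9\theta m$. ■

It follows that the optimal rate holds up to time $\tau$.

**Lemma 6** *We have $E_\tau\le\rho^{2(\tau+1-4m)}E_0$.*

**Proof:** We may assume $\tau\ge4m$. By (10), (13) and Lemma 5,
$$E_\tau\le2\|u_\tau\|_2^2+S_\tau\le2\|u_\tau\|_2^2+E_\tau/10,$$
so $\|u_\tau\|_2\ge\frac23\sqrt{E_\tau}$. On the other hand, Lemmas 4 and 5 give
$$\|u_\tau\|_2\le\|T^{\tau-w}u_0\|_2+6\sqrt3\,\theta\, m\mu\sqrt{E_\tau}\le\|T^{\tau-w}u_0\|_2+\tfrac16\sqrt{E_\tau}.$$
Hence $E_\tau\le4\|T^{\tau-w}u_0\|_2^2$. Since $w\le m/2$, we have $\tau-w\geq m$, and Lemma 3 and (13) yield
$$E_\tau\le32\,\rho^{2(\tau+1-3m/2)}E_0 .$$
It remains to note that $32\le\rho^{-5m}$ by (6). ■

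**Proof:** (of Theorem 6, remaining cases) If $\tau=N$, Lemma 6 gives the result. Otherwise put $s:=\tau+1\le N$, so that $Z_s>\theta E_s>0$. By Lemma 6, $E_N\le E_\tau\le\rho^{2(s-4m)}E_0$. It therefore suffices to prove
$$N-s\le(K-4)m .$$

*The case $\eta\le1/3$.* Here $(4m-1)\mu\le1$, so $\lambda>3/4$, $\gamma>1/2$ and $\theta>1/100$. For $n\ge s$ we have $S_n\ge Z_s$. So (10) and (8) give
$$E_n+Z_s/3\le\|P_Ir_n\|^2\le\tfrac{4m}3\,a_n^2 .$$
Each such step thus multiplies $E_n+Z_s/3$ by at most $1-3/(4m)$. This quantity is at most $301Z_s/3$ at time $s$, and it exceeds $Z_s/3$ at time $N$. Therefore $N-s\le\frac{4m}3\ln301\le8m$.

*The general case.* Let $t\le\tau$ be a new step. By Lemma 5 and (15), $\eta(\Lambda_t)\le1-\gamma/2$. Inequality (9), applied to $\Lambda_t$ in place of $I$, gives
$$|\langle Q_{\Lambda_t}f,g_{k_t}\rangle|=|\langle Q_{\Lambda_t}r_t,g_{k_t}\rangle|\ge\gamma a_t/2 .$$
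Consequently $\|Q_{\Lambda_{t+1}}f\|^2\le\|Q_{\Lambda_t}f\|^2-\gamma^2a_t^2/4$. Summing over these new steps, we obtain
$$G:=\|Q_If\|^2-\|Q_{\Lambda_s}f\|^2\ge\gamma^2Z_s/4>\gamma^3E_s/200 .$$

Apply Lemma 2 to the pursuit started from $r_s$, with $h:=P_{\Lambda_s}r_s$. Since $r_s-h=Q_{\Lambda_s}f$,
$$F_0=\|h\|^2=E_s+G\le201\gamma^{-3}G,\qquad F_{N-s}=E_N+G>G .$$
As $\operatorname{card}(\Lambda_s)\le p+1$, (8) and (16) allow us to take $B^2=5mF_0$. We conclude that $N-s\le5m\,(201/\gamma^3)^5$. ■

Theorem 2 follows by letting $\|Q_If\|$ tend to $\sigma_m$ in Theorem 6, since $K$ and $\rho$ do not depend on $I$. For the values of $K$, note that $m\mu\le1/20$ implies $\eta\le\frac{20}{19}m\mu\le\frac1{19}$, and that $(4m-1)\mu\le1$ is equivalent to $\eta\le1/3$.

## 5 Connection with the example of DeVore and Temlyakov

The condition $(2m-1)\mu<1$ is known to be sharp for the identification of $m$-term expansions [1]. This does not by itself rule out exponential convergence beyond it, since MP may converge quickly while using other atoms (see [5, Section 5]).

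DeVore and Temlyakov [3] constructed a sum of two atoms on which MP converges no faster than $n^{-1/2}$. A variant of their construction shows that this behaviour starts exactly at the threshold.

**Theorem 7** *Let $m\ge2$ and $1/(2m-1)\le\nu\le1/m$. There are a dictionary of coherence $\nu$, a unit vector $f$ spanned by $m$ atoms, and a run of MP such that*
$$\|r_n\|^2\ge\frac1{1+2\nu n}\ge\frac m{m+2n}\qquad\text{for all } n .$$
*If $\nu>1/(2m-1)$, this is the only possible run.*

**Proof:** Take unit vectors $g_1,\dots,g_m$ with mutual inner products $-\nu$. Let $f:=c\sum_ig_i$, where $mc^2=1/(1-(m-1)\nu)$. Then $\|f\|=1$ and
$$\langle f,g_i\rangle^2=\frac{1-(m-1)\nu}m\le\nu,$$
with strict inequality if $\nu>1/(2m-1)$.

Let $e_0,e_1,\dots$ be orthonormal vectors orthogonal to all the $g_i$. Starting from $s_0:=\nu$ and $\varphi_0:=f$, define
$$s_{n+1}:=s_n(1-s_n),\qquad \psi_n:=\sqrt{s_n}\,\varphi_n+\sqrt{1-s_n}\,e_n,\qquad \varphi_{n+1}:=\sqrt{1-s_n}\,\varphi_n-\sqrt{s_n}\,e_n .$$
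The dictionary consists of the $g_i$ and the $\psi_n$.

Each $\psi_l$ is orthogonal to $\varphi_{l+1},e_{l+1},e_{l+2},\dots$. Hence the $\psi_n$ are orthonormal, and $\langle\varphi_n,\psi_l\rangle=0$ for $l<n$. Moreover,
$$\langle\varphi_n,\psi_n\rangle^2=s_n,\qquad \langle\varphi_n,\psi_l\rangle^2\le s_l<s_n\quad(l>n),\qquad \langle\varphi_n,g_i\rangle^2=\frac{s_n}\nu\langle f,g_i\rangle^2\le s_n .$$
In particular $|\langle\psi_n,g_i\rangle|\le s_n\le\nu$, so the coherence is $\nu$.

These relations also show that $\psi_n$ is a best atom for $\varphi_n$, and the only one if $\nu>1/(2m-1)$. Selecting it replaces $\varphi_n$ by $\sqrt{1-s_n}\,\varphi_{n+1}$. By induction, $r_n=\sqrt{s_n/\nu}\,\varphi_n$. Finally,
$$\frac1{s_{n+1}}=\frac1{s_n}+\frac1{1-s_n}\le\frac1{s_n}+2,$$
which gives the lower bound. ■

The second part of Theorem 3 is the case $\nu=1/(2m-1)$.

For the third part, keep this value of $\nu$ and the same $f$, and note that $\mu=(1-\gamma)\nu$. Put $\xi:=1-(1-\gamma)^2\le2\gamma$. Replace each $g_i$ by
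$$g_i':=(1-\gamma)g_i+\sqrt\xi\,e_i',$$
where the $e_i'$ are orthonormal and orthogonal to all the previous vectors. The coherence is now at most $\mu$. The run of MP is unchanged, because the correlations of the residuals with these $m$ atoms have only decreased. Since $mc^2\le2$,
$$\sigma_m^2\le\Big\|f-(1-\gamma)c\sum_ig_i'\Big\|^2\le\xi^2+2\xi(1-\xi)\le4\gamma .$$

Take $n:=\lfloor m/(20\gamma)\rfloor$. As $\gamma\le1/10$, Theorem 7 gives $\|r_n\|^2\ge5\gamma$. If the conclusion of Theorem 2 holds with some $K$, then either $n<Km$, or by (6)
$$\gamma\le\rho^{2(n-Km)}\le4^{-(n/m-K)} .$$
In both cases $K\ge n/m-\log_4(1/\gamma)\ge\frac1{20\gamma}-\log_4\frac4\gamma$. This completes the proof of Theorem 3.

## 6 Conclusions

Throughout the range $(2m-1)\mu<1$, plain Matching Pursuit competes with best $m$-term approximation without any penalization factor. Its excess error on an arbitrary function decays at the same worst-case rate $\rho^2$ per step as its squared error on an exact $m$-term expansion. The two bounds differ only by a delay proportional to $m$. Outside this range, coherence alone does not imply exponential convergence.

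We have not determined the exact growth of the delay near the threshold. The best $K$ lies between constant multiples of $\gamma^{-1}$ and $\gamma^{-15}$ as $\gamma\to0$, and we have made no attempt to optimize the upper exponent.
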